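# Probability–Revealing Samples Are Near-Optimal Private-Coin Summaries for Tolerant Label-Invariant Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

A probability–revealing sample (PR-sample), introduced by Onak and Sun, is a sample accompanied by its own probability. We ask whether a source could attach anything more useful. Suppose that each of $k$ sources knows its own distribution on $[n]$ and sends an arbitrary $b$-bit summary of it, using private randomness only. We show that $b\cdot(k\log n/\delta)^{O(1)}$ exact PR-samples per source suffice to simulate all the summaries jointly, with statistical error $\delta$. The simulated input differs from the true one by a common relabeling and a perturbation of at most $\delta$ in total variation.

Thus, up to this factor and this slack, the PR-sample complexity of every label-invariant task equals its private-coin simultaneous communication complexity. For every Lipschitz parameter, we also characterize both complexities, with the same losses, by a comparison of joint moments. The results concern samples and bits. The simulation is not computationally efficient.

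## 1 INTRODUCTION

Distribution testing with plain samples is expensive. Estimating the total variation distance between two distributions on $[n]$ to a small fixed error takes $\Theta(n/\log n)$ samples [21]. This has motivated models that supply extra information [8, 9, 10]. Onak and Sun [20] proposed a minimal one, in which a draw from $\mathcal D$ returns the pair $(x,\mathcal D[x])$, called a *PR-sample*. They analyzed five problems in this model. For distance estimation, the cost drops to $\Theta(\sqrt n)$.

The probability is only one of many things that a source could report. It could also send ranks, cumulative sums, random projections, or symbols of a codeword encoding its whole distribution. We show that, for label-invariant tasks with some tolerance, none of these is much better unless the sources coordinate. We also determine what PR-samples can achieve.

**Summaries.** A *summary* is a randomized map $W$ from distributions on $[n]$ to a finite set of messages. It has *size* $b\ge1$ if there is a distribution $\pi$ on messages such that
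$$\mathrm{KL}(W(\mathcal D)\,\|\,\pi)\le b\quad\text{for every }\mathcal D .$$
Every $b$-bit message qualifies, with $\pi$ uniform. In particular, $s$ samples with arbitrary $c$-bit annotations have size $s(\lceil\log n\rceil+c)$.

An input is a tuple $\mathbf D=(\mathcal D_1,\dots,\mathcal D_k)$. Given summaries $W_1,\dots,W_k$, a referee receives
$$W(\mathbf D)=(W_1(\mathcal D_1),\dots,W_k(\mathcal D_k)),$$
where the sources use independent coins. This is the private-coin simultaneous message model.

**Tasks.** Define
$$\operatorname{dist}(\mathbf D,\mathbf D')=\min_\sigma\max_i d_{\rm TV}(\sigma\mathcal D_i,\mathcal D_i'),$$
where $\sigma$ ranges over permutations of $[n]$.

- A *task* $\Pi$ assigns a set of valid answers to each tuple. It is *label-invariant* if a common relabeling does not change that set.
- The *relaxation* $\Pi^\delta$ accepts, on input $\mathbf D$, any answer that is valid for some $\mathbf D'$ with $\operatorname{dist}(\mathbf D,\mathbf D')\le\delta$.
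- A *Lipschitz parameter* is a real function $F$ with $|F(\mathbf D)-F(\mathbf D')|\le\operatorname{dist}(\mathbf D,\mathbf D')$.

Examples of Lipschitz parameters are $\frac12d_{\rm TV}(\mathcal D_1,\mathcal D_2)$, the Bayes error of classification into $k$ equally likely classes, and the distance to any label-invariant property.

Throughout, $n\ge2$, $k\ge1$ and $\delta\in(0,1/2)$ are arbitrary, PR-samples are exact, and
$$\Lambda=(k\log_2 n/\delta)^C$$
for a sufficiently large absolute constant $C$. Sample counts are per distribution.

**Theorem 1.1** (Simulation of Summaries). *For any summaries $W_1,\dots,W_k$ of size $b$, there is an algorithm that draws at most $b\Lambda$ PR-samples and has the following property. For every input $\mathbf D$ there is a random tuple $\mathbf D'$, always satisfying $\operatorname{dist}(\mathbf D,\mathbf D')\le\delta$, such that the law of the algorithm's output is within total variation distance $\delta$ of the law of $W(\mathbf D')$.*

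**Theorem 1.2** (Equivalence of the Models). *Let $\Pi$ be a label-invariant task.*

*(a) If summaries of size $b$ solve $\Pi$ with probability $q$, then $b\Lambda$ PR-samples solve $\Pi^\delta$ with probability at least $q-\delta$.*

*(b) If $s$ PR-samples solve $\Pi$ with probability $q$, then summaries of $O(s\log(n/\delta))$ bits solve $\Pi^\delta$ with probability at least $q$.*

The overhead is linear in $b$. It is polylogarithmic in $n$ even with polylogarithmically many sources.

**Twins.** Our third result identifies the common complexity. Set
$$\epsilon=\frac{\delta^2}{2000k},\qquad n'=n-\lfloor\epsilon n\rfloor,\qquad V=\{(1+\epsilon)^{-j}:j=0,1,\dots\}\cap[\epsilon/n,1].$$
Elements of $V$ are *levels*. Write $V_0=V\cup\{0\}$ and $L=|V|$, so that $L=(k\log n/\delta)^{O(1)}$.

A *table* is a $k\times n'$ matrix over $V_0$ whose row sums lie in $[1-\delta/10,1]$. A table $T$ defines a tuple $\hat T$ by appending zero columns and normalizing the rows.

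Fix $m\ge1$. A column is *heavy* if it has an entry larger than $1/m$, and *light* otherwise. A *pattern* is a nonzero light vector $a\in V_0^k$. Let $S(a)$ be its support, $|a|=|S(a)|$, and $h(a)=\max_i a_i$. Write $a\preceq u$ if $u_i=a_i$ for all $i\in S(a)$.

The *joint moment* $N_a(T)$ is the number of light columns $u$ of $T$ with $a\preceq u$. Two tables are *$m$-twins* if they have the same multiset of heavy columns and, for every pattern $a$,
$$|N_a(T)-N_a(T')|\le t_a:=\Big(h(a)\prod_{i\in S(a)}\frac{ma_i}{2}\Big)^{-1/2}.$$
Let $\omega_F(m)$ be the maximum of $|F(\hat T)-F(\hat T')|$ over $m$-twins.

**Theorem 1.3** (Complexity of Every Lipschitz Parameter).

*(a) From $m\Lambda$ PR-samples one can, with probability at least $2/3$, estimate all Lipschitz parameters $F$ simultaneously, each to within $\omega_F(m)/2+\delta$.*

*(b) Let $m\ge\Lambda$ and let $F$ be a Lipschitz parameter. Neither summaries of size at most $m/\Lambda$ nor $m/\Lambda$ PR-samples can guarantee an error smaller than $\omega_F(m)/2-\delta$ with probability $2/3$ on every input.*

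The ingredients of these statements are needed:

- Plain samples cannot replace PR-samples, by the bounds for distance estimation above.
- With a shared seed, $\ell_1$ sketches [16] estimate the distance to a fixed error using polylogarithmically many bits. So the coins must be private.
- Equality of two sets of size $n/2$ can be decided from $O(\sqrt n)$-bit summaries [1], while noticing one exchanged element takes $\Omega(n)$ PR-samples. So some slack is necessary.

We have not optimized $C$. We do not know whether the dependence on $k$ can be made polylogarithmic.

**Comparison to other models and related work.** Table 1 places our result among the known models. The dual model of Canonne and Rubinfeld [9] can query one distribution at a point drawn from another, which no summary can do. Eden et al. [12] study support estimation when the revealed probabilities are accurate only to a constant factor.

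*Table 1: Comparison of Access Models*

| Access | Distance between two distributions, small fixed error | Label-invariant tasks, up to $\Lambda$ and slack $\delta$ |
|---|---|---|
| Plain samples | $\Theta(n/\log n)$ [21] | weaker than PR-samples |
| PR-samples | $\Theta(\sqrt n)$ [20] | characterized for Lipschitz parameters [here] |
| Arbitrary private-coin summaries | $\tilde\Theta(\sqrt n)$ | equivalent to PR-samples [here] |
| Dual | $\Theta(1)$ [9] | stronger than PR-samples |

Private-coin simultaneous messages are best understood for equality [1, 3, 5, 19]. For a general function, Babai and Kimmel [3] bound the cost from below by the square root of the deterministic cost. Fischer, Oshman, and Zwick [13] extend this to many players. Ghazi, Kamath, and Sudan [14] characterize the communication complexity of two-party permutation-invariant functions up to polynomial factors. We know of no earlier simulation of arbitrary private-coin summaries by sampling.

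Theorem 1.1 is in the spirit of the reductions from queries to samples for symmetric functions [4] and from turnstile algorithms to linear sketches [17]. Theorem 1.3 is analogous to Valiant's canonical tester [22], which also separates heavy elements from moments of light ones. The use of a modulus of continuity follows Donoho and Liu [11].

**Techniques.** PR-samples can estimate joint moments by weighting collisions, as in Algorithm 3 of [20]. They can therefore find a twin of the input. The main work is to show that arbitrary summaries cannot tell twins apart once the inputs are slightly perturbed. This takes three steps.

1. We make each summary Lipschitz in KL divergence through an entropy-regularized perturbation of its input. This adapts the principles that regularization gives stability [7] and that robustness gives privacy [2, 15].
2. Stability limits the influence of each coordinate, but these influences could add up coherently. Using Marton's transportation inequality [18], we show that they are nearly orthogonal.
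3. We interpolate between twins one column at a time, hiding each changed column among random ones. The first-order terms combine into differences of joint moments, and the remainder is small.

## 2 APPLICATIONS

### 2.1 Stronger Oracles Used Separately

Suppose that each distribution is examined by its own randomized procedure, and the results are combined afterwards. Each procedure makes $q$ adaptive queries to an arbitrary oracle for its distribution, with $c$-bit answers. This covers conditional samples [8, 10], as well as probability and cumulative queries [9] answered to $c$ bits.

The coins and the answers of a procedure form a summary of size $qc$. To see this, let $\pi$ consist of the same coins and independent uniform answers. By Theorem 1.2, $qc\Lambda$ PR-samples solve the relaxation of any label-invariant task that these procedures solve, losing at most $\delta$ in success probability. Any larger advantage of these oracles on such tasks must come from coordinating queries across distributions.

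### 2.2 A Bound for All Parameters

**Corollary 2.1.** *Every Lipschitz parameter of $k$ distributions can be estimated to within $2\delta$, with probability $2/3$, from $n^{1-1/k}(k\log n/\delta)^{O(1)}$ PR-samples.*

For $k=2$, this extends the $\sqrt n$ bound of [20] from one parameter to all of them, at a polylogarithmic cost for fixed $\delta$.

*Proof.* Let $m=Rn^{1-1/k}$ with $R=32k^2L^2/\epsilon^3$, and let $T,T'$ be $m$-twins. By inclusion–exclusion, the number of columns of $T$ equal to a pattern $u$ is
$$n_u(T)=\sum_{a\succeq u}(-1)^{|a|-|u|}N_a(T).$$
Levels are at least $\epsilon/n$. Hence, with $d=|a|\le k$,
$$h(a)t_a\le\sqrt{2/m}\,\big(2n/(\epsilon m)\big)^{(d-1)/2}\le\big(2/(\epsilon R)\big)^{d/2}.$$
There are at most $\binom kdL^d$ patterns with $|a|=d$, so
$$\sum_u h(u)\,|n_u(T)-n_u(T')|\le\sum_a2^{|a|}h(a)t_a\le\Big(1+2L\sqrt{2/(\epsilon R)}\Big)^k-1\le\epsilon .$$
After equal columns are matched, corresponding rows are within $\ell_1$ distance $\epsilon$. By (1) below, $\omega_F(m)\le\epsilon+\delta/10\le\delta$. Now apply Theorem 1.3(a). □

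## 3 PRELIMINARIES

Divergences and mutual information are measured in nats. For a randomized map $W$ and a law $\nu$ on its inputs, $\nu W$ denotes the law of the output.

For a nonnegative vector $x$, let $\hat x=x/\|x\|_1$, and let $\hat 0$ be uniform. For any distribution $p$ and $x\neq0$, we have $\|\hat x-x\|_1=|1-\|x\|_1|\le\|x-p\|_1$. Therefore
$$d_{\rm TV}(\hat x,p)\le\|x-p\|_1, \tag{1}$$
and this also holds trivially for $x=0$.

For $p\in[0,1]$, let $\lfloor p\rfloor_V$ be the largest element of $V_0$ not exceeding $p$. Rounding loses at most $\epsilon p$ if $p\ge2\epsilon/n$, and at most $2\epsilon/n$ otherwise. Rounding a whole distribution thus loses mass at most $3\epsilon$.

We use $(1+z)^k-1\le2kz$ for $0\le kz\le1$, together with these standard facts [6]:

- KL divergence is jointly convex and lower semicontinuous.
- Pinsker's inequality: $2d_{\rm TV}(\mu,\nu)^2\le\mathrm{KL}(\mu\|\nu)$.
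- The Donsker–Varadhan inequality: $\mathrm{KL}(\mu\|\nu)\ge\mathbb E_\mu g-\ln\mathbb E_\nu e^g$.
- Hoeffding's lemma: if $X$ has independent coordinates in $[0,1]$, then $\mathbb E e^{v\cdot(X-\mathbb EX)}\le e^{\|v\|_2^2/8}$.

**Theorem 3.1** (Marton's inequality [18]). *If $\nu$ is a product distribution on $\{0,1\}^J$, then any distribution $\mu$ can be coupled with $\nu$ so that the expected Hamming distance is at most $\sqrt{J\,\mathrm{KL}(\mu\|\nu)/2}$.*

## 4 STABLE SUMMARIES

Lemma 4.1 turns any small summary into a stable one. Lemma 4.2 limits what a stable summary reveals about independent bits.

### 4.1 Stabilization

**Lemma 4.1.** *Let $(\mathcal X,d)$ be a finite metric space and $\beta>0$. Let $W$ be a randomized map from $\mathcal X$ to a finite set, with $\mathrm{KL}(W(x)\|\pi)\le b$ for all $x$. There are distributions $\nu_x$ on $\mathcal X$ such that the map $K(x)=\nu_xW$ satisfies, for all $x,x'$,*
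$$\mathbb E_{y\sim\nu_x}d(x,y)\le b/\beta,\qquad \mathrm{KL}(K(x)\|K(x'))\le2\beta\, d(x,x').$$

*Proof.* Let $\nu_x$ minimize the continuous function
$$\Phi_x(\nu)=\mathrm{KL}(\nu W\|\pi)+\beta\,\mathbb E_{y\sim\nu}d(x,y).$$
The point mass at $x$ has value at most $b$, which gives the first claim.

For any $\nu$ and $t\in(0,1)$, put $\nu^t=(1-t)\nu_x+t\nu$. Expanding the divergences gives
$$
\begin{aligned}
(1-t)\Phi_x(\nu_x)+t\Phi_x(\nu)
&=\Phi_x(\nu^t)+(1-t)\mathrm{KL}(\nu_xW\|\nu^tW)+t\,\mathrm{KL}(\nu W\|\nu^tW)\\
&\ge\Phi_x(\nu_x)+t\,\mathrm{KL}(\nu W\|\nu^tW).
\end{aligned}
$$
Subtract $\Phi_x(\nu_x)$, divide by $t$, and let $t\to0$. This yields
$$\mathrm{KL}(\nu W\|K(x))\le\Phi_x(\nu)-\Phi_x(\nu_x).$$
Apply this with $\nu=\nu_{x'}$, apply it again with $x$ and $x'$ exchanged, and add. Since $|\Phi_x-\Phi_{x'}|\le\beta d(x,x')$ everywhere, the two divergences sum to at most $2\beta d(x,x')$. □

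### 4.2 Near-Orthogonality

**Lemma 4.2.** *Let $X\in\{0,1\}^J$ have independent Bernoulli$(\theta)$ coordinates. Let $M\sim K(X)$, where $\mathrm{KL}(K(x)\|K(x'))\le2\lambda\|x-x'\|_1$ for all $x,x'$. Put $f=\mathbb E[X-\theta\mathbf 1\mid M]$ and $G=\mathbb E[ff^\top]$. Then*
$$\max_{j,j'}|G_{jj'}|\le\lambda,\qquad \sum_{j,j'}G_{jj'}^2\le\lambda^2J\ln(eJ).$$

*Proof.* By joint convexity, if two laws $\mu,\nu$ have a coupling with expected Hamming distance $r$, then
$$\mathrm{KL}(\mu K\|\nu K)\le2\lambda r. \tag{2}$$
Conditioning on $X_j$ changes the law of only one coordinate, so $I(X_j;M)\le2\lambda$. Pinsker's inequality gives $2G_{jj}\le I(X_j;M)$. Since $G$ is positive semidefinite, the first claim follows.

Let $g_1\ge\dots\ge g_J\ge0$ be the eigenvalues of $G$. Fix $d\le J$, and let $P$ be the orthogonal projection onto the span of $d$ top eigenvectors. Define
$$U=P(X-\theta\mathbf 1)+Z,$$
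where $Z\sim\mathcal N(0,P/4)$ is independent of $(X,M)$. We bound $I(U;M)$ from both sides.

Comparing the conditional law of $U$ given $X$ with the law of $Z$ shows that
$$I(X;U)\le2\,\mathbb E\|P(X-\theta\mathbf 1)\|_2^2\le d/2.$$
Apply Theorem 3.1 to the conditional law of $X$ given $U$, and then use (2) and Jensen's inequality:
$$I(U;M)\le2\lambda\sqrt{J\,I(X;U)/2}\le\lambda\sqrt{Jd}.$$

In the other direction, Hoeffding's lemma gives $\mathbb Ee^{v\cdot U}\le e^{\|v\|_2^2/4}$, and we have $\mathbb E[U\mid M]=Pf$. For each value of $M$, apply the Donsker–Varadhan inequality to the linear function with $v=2Pf$. Averaging gives
$$I(U;M)\ge\mathbb E\|Pf\|_2^2=g_1+\dots+g_d\ge d\,g_d .$$
Thus $g_d^2\le\lambda^2J/d$. Summing over $d$ proves the second claim. □

## 5 TWINS

The upper bound, Lemma 5.1, says that PR-samples locate the input among pairwise twins. The lower bound, Lemma 5.2, says that summaries can do little more.

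### 5.1 Upper Bound

> **Algorithm 1: Finding a Family of $m$-Twins**
>
> 1. Choose a uniformly random set $Y\subseteq[n]$ of size $n'$. Ignore all samples outside $Y$.
> 2. Draw $\lceil(km/\epsilon)\ln(kn/\epsilon)\rceil$ PR-samples from each distribution. Mark $x$ if some sample reveals $\lfloor\mathcal D_i[x]\rfloor_V>1/m$. For each marked $x$, record the column of its revealed values $\lfloor\mathcal D_i[x]\rfloor_V$. Put $0$ wherever the value is unseen or smaller than $\epsilon/(km)$.
> 3. Let $R=\lceil8\ln((L+1)^k/\epsilon)\rceil$. In each of $16R$ rounds, draw $\mathrm{Poisson}(m)$ fresh PR-samples from each distribution. For each pattern $a$, compute
> $$\sum_x\ \prod_{i\in S(a)}\big(1-e^{-m\mathcal D_i[x]}\big)^{-1}.$$
> The sum is over unmarked $x$ such that, for every $i\in S(a)$, the element $x$ was drawn from $\mathcal D_i$ in this round and $\lfloor\mathcal D_i[x]\rfloor_V=a_i$. Abort if this step would use more than $16Rmk/\epsilon$ samples from some distribution.
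> 4. Average the rounds in groups of 16. Let $\tilde N_a$ be the median of the $R$ averages.
> 5. **Return** the family $\mathcal F$ of all tables $T$ whose heavy columns are the recorded ones and that satisfy $|N_a(T)-\tilde N_a|\le t_a/2$ for all $a$.

**Lemma 5.1.** *Algorithm 1 uses $m(k\log n/\delta)^{O(1)}$ PR-samples. Any two members of $\mathcal F$ are $m$-twins. With probability at least $1-\delta/4$, the family contains a table $T$ with $\operatorname{dist}(\hat T,\mathbf D)\le\delta/10$.*

*Proof.* The first two claims are immediate. For the third, form $T$ from the matrix $(\lfloor\mathcal D_i[x]\rfloor_V)_{i\in[k],x\in Y}$ by zeroing the entries of heavy columns that are smaller than $\epsilon/(km)$.

Each row loses mass at most $3\epsilon$ to rounding. It loses at most $\epsilon$ to zeroing, because there are at most $km$ heavy columns. It loses expected mass at most $\epsilon$ to the choice of $Y$. By Markov's inequality and a union bound, all rows lose at most $\delta/10$, except with probability $50k\epsilon/\delta=\delta/40$. In that case $T$ is a table, and $\operatorname{dist}(\hat T,\mathbf D)\le\delta/10$ by (1).

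Except with probability $\epsilon$, Step 2 sees every pair $(i,x)$ with $x\in Y$ and $\mathcal D_i[x]\ge\epsilon/(km)$. It then records exactly the heavy columns of $T$. Condition on this, and disregard the abort rule for now.

Within a round, the events that $x$ is drawn from $\mathcal D_i$ are independent over $(i,x)$ and have probability $1-e^{-m\mathcal D_i[x]}$. Hence the sum in Step 3 has mean $N_a(T)$. For each term counted, this probability is at least $ma_i/2$, since $\mathcal D_i[x]\ge a_i$ and $ma_i\le1$. Also $N_a(T)\le1/h(a)$. The variance is therefore at most
$$N_a(T)\prod_{i\in S(a)}\frac{2}{ma_i}\le t_a^2 .$$
By Chebyshev's inequality, an average of 16 rounds errs by more than $t_a/2$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-R/8}$. There are at most $(L+1)^k$ patterns, so all estimates are accurate except with probability $\epsilon$.

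Finally, Markov's inequality bounds the probability of aborting by $\epsilon$. The total failure probability is at most $\delta/40+3\epsilon\le\delta/4$. □

### 5.2 Lower Bound

Given $b\geq 1$, set
$$\beta=\frac b\epsilon,\qquad \gamma=\frac{\epsilon^2}{8kL},\qquad B=4kL,$$
$$\Gamma=4B^2\beta\ln(en)+\frac1\gamma,\qquad m_0=\Gamma\Big(\frac{32k^3B}{\gamma\epsilon}\Big)^2 .$$
Note that $m_0=b\,(k\log n/\delta)^{O(1)}$.

**Lemma 5.2.** *Let $W_1,\dots,W_k$ be summaries of size $b$, and let $m\ge m_0$. To every table $T$ one can assign a random tuple $\mathcal R(T)$, always satisfying $\operatorname{dist}(\mathcal R(T),\hat T)\le\delta/2$, so that for all $m$-twins $T,T'$,*
$$d_{\rm TV}\big(W(\mathcal R(T)),W(\mathcal R(T'))\big)\le\delta/4 .$$

The proof occupies the rest of this section.

**The perturbation.** Apply Lemma 4.1 to each map $x\mapsto W_i(\hat x)$ on $V_0^n$, with the $\ell_1$ metric and parameter $\beta$. This gives distributions $\nu^i_x$ and stable maps $K_i$.

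For a level $h$, put $J_h=\lceil\gamma/h\rceil$. Let $\mu_h$ give probability $1/(2kL)$ to each level at most $h$, and the remaining probability to $0$. A *pad* consists of the following independent blocks, for every $h\in V$.

- One *noise block* of $J_h-1$ columns. All its entries are independent with law $\mu_h$.
- For each $i\in[k]$, one *counter block* of $J_h-1$ columns. A number of them, chosen uniformly from $\{0,\dots,J_h-1\}$, have $h$ in row $i$ and zeros elsewhere. The other columns are zero.

We have $(J_h-1)h\le\gamma$ and $h\ge\epsilon/n$. So two pads together add mass at most $4L\gamma\le\epsilon$ to each row, and have at most $2(k+1)L\gamma n/\epsilon\le\epsilon n/2$ columns.

Append two independent pads to $T$, fill up to $n$ columns with zeros, and permute the columns uniformly at random. Call the resulting rows $x_1,\dots,x_k$. Draw $y_i\sim\nu^i_{x_i}$ independently, and put $\mathcal R_0(T)=(\hat y_1,\dots,\hat y_k)$.

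Since $\mathbb E\|y_i-x_i\|_1\le\epsilon$, all these distances are at most $\delta/10$, except with probability $10k\epsilon/\delta=\delta/200$. In that case (1) gives
$$\operatorname{dist}(\mathcal R_0(T),\hat T)\le\delta/10+\epsilon+\delta/10\le\delta/2,$$
and we set $\mathcal R(T)=\mathcal R_0(T)$. Otherwise we set $\mathcal R(T)=\hat T$. As $2\epsilon+\delta/100\le\delta/4$, it suffices to prove
$$d_{\rm TV}\big(W(\mathcal R_0(T)),W(\mathcal R_0(T'))\big)\le2\epsilon. \tag{3}$$

If $\epsilon n<1$, every level exceeds $\epsilon^2\ge1/m$. All nonzero columns are then heavy, so twins differ only in column order and (3) is trivial. Assume $\epsilon n\ge1$. Then $\lfloor\epsilon n/2\rfloor\le\lfloor\epsilon n\rfloor-1$, so at least one zero column is added as filling. We call it the *spare* column.

**Elementary differences.** Fix a set $\mathcal E$ of message tuples. For columns $z_1,\dots,z_n\in V_0^k$, let $A(z_1,\dots,z_n)$ be the probability of $\mathcal E$ when the columns are permuted uniformly and row $i$ is passed through $K_i$. The function $A$ is symmetric and takes values in $[0,1]$.

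We extend every function of columns multilinearly to signed measures on columns. In particular, supplying a random column means taking an expectation. Write $\langle u\rangle$ for the point mass at $u$. For a pattern $a$, define
$$\partial_a=\bigotimes_{i\in S(a)}\big(\langle a_i\rangle-\langle0\rangle\big)\otimes\bigotimes_{i\notin S(a)}\langle0\rangle .$$
Expanding the product shows that every light column $u$ satisfies
$$\langle u\rangle=\langle0\rangle+\sum_{a\preceq u}\partial_a, \tag{4}$$
where the sum is over patterns. Put
$$s_a=\sqrt{h(a)/\gamma}\,(2B)^{|a|},\qquad w_a=\sqrt{h(a)/\gamma}\prod_{i\in S(a)}\sqrt{\Gamma a_i}.$$

**Claim 5.3.** *Let $\Psi$ be a symmetric function of columns with $|\Psi|\le1$. Evaluate it on $\partial_a$, one random pad, and arbitrary fixed remaining columns.*

*(i) The result has absolute value at most $s_a$.*

*(ii) If $\Psi=A$, the result has absolute value at most $w_a$.*

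*Proof.* Write $h=h(a)$, $J=J_h$, $S=S(a)$ and $\mu=\mu_h^{\otimes k}$. Each part of the proof uses a single block of the pad, and we condition on all other blocks.

Let $C_a=\prod_i\{0,a_i\}$. Then $\mu(C_a)\ge\mu_h(0)^k\ge(1-\frac1{2k})^k\ge\frac12$. Conditioned on $u\in C_a$, the bits $u_i/a_i$ for $i\in S$ are independent Bernoulli$(\theta)$, with a common $\theta\in[1/(2kL),1/2]$. In particular, $\theta(1-\theta)\ge1/B$. The density of $\partial_a$ with respect to $\mu$ is
$$g(u)=\frac{\mathbf 1[u\in C_a]}{\mu(C_a)}\prod_{i\in S}\frac{u_i/a_i-\theta}{\theta(1-\theta)} .$$
It has mean zero under $\mu$ and satisfies $|g|\le2B^{|a|}$.

Group $\partial_a$ with the $J-1$ columns of the noise block for $h$. Let $\xi_1,\dots,\xi_J$ be independent with law $\mu$. By symmetry, the value in question is
$$\mathbb E\big[g(\xi_1)\Psi(\xi_1,\dots,\xi_J,\dots)\big]=\frac1J\,\mathbb E\Big[\Psi(\xi_1,\dots,\xi_J,\dots)\sum_{j=1}^Jg(\xi_j)\Big]. \tag{5}$$
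By Cauchy–Schwarz, its absolute value is at most $2B^{|a|}/\sqrt J\le s_a$. This proves (i).

For (ii), first suppose $|a|\ge2$. In (5), replace $A$ by the indicator of $\mathcal E$ in the experiment that defines $A$. Condition on the permutation, on the set $Q=\{j:\xi_j\in C_a\}$, and on the columns $\xi_j$ for $j\notin Q$. If $Q$ is empty, the contribution is zero.

Otherwise, the only randomness left in the matrix consists of independent Bernoulli$(\theta)$ bits $X_{ij}$, for $i\in S$ and $j\in Q$. Flipping $X_{ij}$ moves row $i$ by $a_i$ in $\ell_1$. So Lemma 4.2 applies to the message $M_i$ with $\lambda=\beta a_i$. Let $f^i$ and $G^i$ be the resulting vector and matrix.

The sources use independent coins. Hence the pairs $(X_i,M_i)$ for $i\in S$ are independent of one another and of the other messages. It follows that
$$
\begin{aligned}
\Big|\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{j\in Q}\prod_{i\in S}(X_{ij}-\theta)\Big]\Big|
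&=\Big|\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{j\in Q}\prod_{i\in S}f^i_j\Big]\Big|\\
&\le\Big(\sum_{j,j'\in Q}\prod_{i\in S}G^i_{jj'}\Big)^{1/2}
\le\Big(J\ln(en)\prod_{i\in S}\beta a_i\Big)^{1/2}.
\end{aligned}
$$
The last step uses Cauchy–Schwarz and the sum-of-squares bound for two of the matrices, the entrywise bound for the others, and $|Q|\le J\le n$. The absolute value of (5) is therefore at most
$$2B^{|a|}\sqrt{\ln(en)/J}\,\prod_{i\in S}\sqrt{\beta a_i}\le w_a .$$

Now suppose $S=\{i\}$. Group $\partial_a$ with the counter block for $(h,i)$. Let $\psi(r)$ be the value of $A$ when $r$ of these $J$ columns equal $a$ and the others are zero. The value in question telescopes:
$$\Big|\frac1J\sum_{r=0}^{J-1}\big(\psi(r+1)-\psi(r)\big)\Big|\le\frac1J\le\frac h\gamma\le w_a .$$
The last inequality holds because $\Gamma\ge1/\gamma$. □

**Interpolation.** Let $u_1,\dots,u_\ell$ and $v_1,\dots,v_\ell$ be the light columns of $T$ and $T'$. The two lists have equal length because the heavy columns agree.

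In $A$, fix the heavy columns and all filling columns except the spare one, and average over both pads. This leaves a symmetric multilinear function $\bar A$ of $\ell+1$ arguments. In the next two bounds, the omitted arguments are arbitrary probability measures. Claim 5.3(ii) gives
$$|\bar A(\partial_a,\dots)|\le w_a. \tag{6}$$

Supplying $\partial_a$ and the first pad to $A$ leaves a symmetric function of the remaining columns that is bounded by $w_a$. Apply Claim 5.3(i) to this function, with a pattern $c$ and the second pad. Doing the same with $a$ and $c$ exchanged, we obtain
$$|\bar A(\partial_a,\partial_c,\dots)|\le\min\{w_as_c,w_cs_a\}\le\sqrt{w_as_a}\,\sqrt{w_cs_c}. \tag{7}$$

For $t\in[0,1]$, let
$$\rho_j=(1-t)\langle u_j\rangle+t\langle v_j\rangle,\qquad \Delta_j=\langle v_j\rangle-\langle u_j\rangle,\qquad \phi(t)=\bar A(\langle0\rangle,\rho_1,\dots,\rho_\ell).$$
Then $\phi(0)$ and $\phi(1)$ are the probabilities of $\mathcal E$ under the two laws in (3). Let $\rho_{-j}$ denote the list with $\rho_j$ omitted. Differentiate, and in the $j$-th term write the spare column as $\rho_j-(\rho_j-\langle0\rangle)$. By symmetry,
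$$\phi'(t)=\bar A\Big(\sum_j\Delta_j,\rho_1,\dots,\rho_\ell\Big)-\sum_j\bar A\big(\Delta_j,\rho_j-\langle0\rangle,\rho_{-j}\big). \tag{8}$$

By (4), $\sum_j\Delta_j=\sum_a(N_a(T')-N_a(T))\partial_a$. By (6) and the definition of twins, the first term of (8) has absolute value at most
$$\sum_aw_at_a=\frac1{\sqrt\gamma}\sum_a\Big(\frac{2\Gamma}m\Big)^{|a|/2}\le\frac{\big(1+L\sqrt{2\Gamma/m}\big)^k-1}{\sqrt\gamma}\le2kL\sqrt{\frac{2\Gamma}{\gamma m}}\le\epsilon .$$
Here we used $m\ge m_0$.

For the second term, put $\kappa=(2B\sqrt{\Gamma/m})^{1/2}$. The condition $m\ge m_0$ says that $16k^3\kappa^2/\gamma\le\epsilon$, and in particular $k\kappa\le1$. Entries of patterns are at most $1/m$, so $\sqrt{w_as_a}\le\sqrt{h(a)/\gamma}\,\kappa^{|a|}$. For a light column $u$ with largest entry $h(u)$, this gives
$$\zeta(u):=\sum_{a\preceq u}\sqrt{w_as_a}\le\sqrt{h(u)/\gamma}\,\big((1+\kappa)^k-1\big)\le2k\kappa\sqrt{h(u)/\gamma}.$$
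By (4) and (7), the $j$-th summand in (8) has absolute value at most
$$\big(\zeta(u_j)+\zeta(v_j)\big)^2\le\frac{8k^2\kappa^2}\gamma\big(h(u_j)+h(v_j)\big).$$
The entries of a table sum to at most $k$. So these summands total at most $16k^3\kappa^2/\gamma\le\epsilon$.

We conclude that $|\phi'(t)|\le2\epsilon$ on $[0,1]$. Since $\mathcal E$ was arbitrary, this proves (3) and Lemma 5.2. □

## 6 SIMULATION AND CHARACTERIZATION

We now combine the two bounds to obtain the theorems of Section 1.

> **Algorithm 2: Simulating Summaries $W_1,\dots,W_k$ of Size $b$**
>
> 1. Run Algorithm 1 with $m=m_0$. If it aborts or $\mathcal F$ is empty, return arbitrary messages.
> 2. Pick any $T'\in\mathcal F$, and draw the tuple $\mathcal R(T')$ of Lemma 5.2.
> 3. **Return** $W(\mathcal R(T'))$.

*Proof of Theorem 1.1.* Algorithm 2 uses at most $b\Lambda$ PR-samples. If Algorithm 1 succeeds, let $T\in\mathcal F$ be the table from Lemma 5.1 and put $\mathbf D'=\mathcal R(T)$. Otherwise put $\mathbf D'=\mathbf D$. In both cases, $\operatorname{dist}(\mathbf D,\mathbf D')\le\delta/10+\delta/2\le\delta$.

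Condition on any successful run. The tables $T$ and $T'$ are $m$-twins, so by Lemma 5.2 the output is within $\delta/4$ of $W(\mathbf D')$ in total variation. Failed runs add at most $\delta/4$. □

*Proof of Theorem 1.2.* For (a), pass the output of Algorithm 2 to the referee. On $W(\mathbf D')$, the referee's answer is valid for $\mathbf D'$ with probability at least $q$. Every such answer is accepted by $\Pi^\delta$ on $\mathbf D$. Replacing $W(\mathbf D')$ by the simulated messages costs at most $\delta$.

For (b), each source rounds its distribution to one whose probabilities are multiples of $1/\lceil n/\delta\rceil$. This can be done within total variation distance $\delta/2$. The source sends $s$ exact PR-samples from the rounded distribution, and the referee runs the given algorithm on them. □

*Proof of Theorem 1.3.* For (a), run Algorithm 1. For each $F$, output the midpoint of the smallest interval containing $\{F(\hat T):T\in\mathcal F\}$. This interval has length at most $\omega_F(m)$. On the success event of Lemma 5.1, which does not depend on $F$, it contains a point within $\delta/10$ of $F(\mathbf D)$.

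For (b), suppose that summaries of size $b$ achieve error $e$ with probability $2/3$, and that $m\ge m_0$. Take $m$-twins $T,T'$ attaining $\omega_F(m)$.

On $W(\mathcal R(T))$, the answer is within $e+\delta/2$ of $F(\hat T)$ with probability at least $2/3$. By Lemma 5.2, the same event has probability at least $2/3-\delta/4>1/3$ on $W(\mathcal R(T'))$. On that input, the answer is also within $e+\delta/2$ of $F(\hat T')$ with probability at least $2/3$. The two events must intersect, so
$$e\ge\omega_F(m)/2-\delta/2 .$$

An algorithm with $s\le m/\Lambda$ PR-samples and error $e$ yields summaries of size $O((s+1)\log(n/\delta))$ and error $e+\delta/2$, as in the proof of Theorem 1.2(b). Hence $e\ge\omega_F(m)/2-\delta$ for such an algorithm. In both cases, the condition $m\ge m_0$ holds when the constant $C$ is large enough. □

## References

[1] A. Ambainis. Communication complexity in a 3-computer model. *Algorithmica*, 1996.

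[2] H. Asi, J. Ullman, and L. Zakynthinou. From robustness to privacy and back. In *ICML*, 2023.

[3] L. Babai and P. Kimmel. Randomized simultaneous messages: Solution of a problem of Yao in communication complexity. In *CCC*, 1997.

[4] Z. Bar-Yossef, R. Kumar, and D. Sivakumar. Sampling algorithms: Lower bounds and applications. In *STOC*, 2001.

[5] R. Bottesch, D. Gavinsky, and H. Klauck. Equality, revisited. arXiv:1511.01211, 2015.

[6] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[7] O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.

[8] C. Canonne, D. Ron, and R. Servedio. Testing probability distributions using conditional samples. *SIAM J. Comput.*, 2015.

[9] C. Canonne and R. Rubinfeld. Testing probability distributions underlying aggregated data. In *ICALP*, 2014.

[10] S. Chakraborty, E. Fischer, Y. Goldhirsh, and A. Matsliah. On the power of conditional samples in distribution testing. In *ITCS*, 2013.

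[11] D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Ann. Statist.*, 1991.

[12] T. Eden, P. Indyk, S. Narayanan, R. Rubinfeld, S. Silwal, and T. Wagner. Learning-based support estimation in sublinear time. In *ICLR*, 2021.

[13] O. Fischer, R. Oshman, and U. Zwick. Public vs. private randomness in simultaneous multi-party communication complexity. In *SIROCCO*, 2016.

[14] B. Ghazi, P. Kamath, and M. Sudan. Communication complexity of permutation-invariant functions. In *SODA*, 2016.

[15] S. Hopkins, G. Kamath, M. Majid, and S. Narayanan. Robustness implies privacy in statistical estimation. In *STOC*, 2023.

[16] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *J. ACM*, 2006.

[17] Y. Li, H. Nguyen, and D. Woodruff. Turnstile streaming algorithms might as well be linear sketches. In *STOC*, 2014.

[18] K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory*, 1986.

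[19] I. Newman and M. Szegedy. Public vs. private coin flips in one round communication games. In *STOC*, 1996.

[20] K. Onak and X. Sun. Probability–revealing samples. In *AISTATS*, 2018.

[21] G. Valiant and P. Valiant. Estimating the unseen: An $n/\log n$-sample estimator for entropy and support size, shown optimal via new CLTs. In *STOC*, 2011. See also: The power of linear estimators. In *FOCS*, 2011.

[22] P. Valiant. Testing symmetric properties of distributions. *SIAM J. Comput.*, 2011.
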